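# Marginalization in Partially Collapsed Gibbs Samplers: Counterexamples and Short Proofs

Claude

*Autonomous unpublished manuscript*

Conditioning on fewer unknowns is a standard remedy for a slowly converging Gibbs sampler. The main theorem of van Dyk and Park (2008) supports this practice by asserting that it never increases the cyclic-permutation bound on the spectral radius. We show that this theorem is false as stated, so no proof of it at full strength exists. In one counterexample, a sampler that produces independent draws becomes one that does not. In another, the parent is an ordinary Gibbs sampler with a Gaussian target. We then give short proofs of what is true. The comparison for the first step of an iteration holds at full strength and extends to the last step. For arbitrary steps, the triangle inequality for angles yields a replacement for the theorem, which is best possible in terms of the number of modified steps.

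## 1 Introduction

A *$P$-step Gibbs sampler* for a target distribution $\pi$ cycles through $P\ge2$ steps, each of which redraws some components of the state from their conditional distribution given the others. Every component is drawn at least once per iteration, and the sampler is *ordinary* if each is drawn exactly once. Van Dyk and Park (2008) derive partially collapsed Gibbs (PCG) samplers by *marginalization*, in which a step is made to draw components that it previously conditioned on. We call such a step *enlarged*.

They measure the effect as follows. Let $\rho_p$ be the maximal correlation between consecutive states of the stationary *lagged* sampler, whose iteration starts at Step $p+1$ and goes once around the cycle. The *cyclic-permutation bound* on the spectral radius is $b=\min_{0\le p<P}\rho_p$. With a tilde marking quantities after marginalization, their two theorems make the following assertions.

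- Theorem 1: $\tilde b\le b$, whichever steps are enlarged.
- Theorem 2: $\tilde\rho_0\le\rho_0$, if only Step 1 is enlarged.

Our aim was a simpler proof of Theorem 1. *That aim cannot be met, because Theorem 1 is false.* The original argument applies Theorem 2 to the lagged sampler that starts with the enlarged step. This controls one of the numbers $\rho_p$. Others can increase, however, including the one that attained the minimum. We give two counterexamples, prove Theorem 2 in a slightly stronger form, and prove a sharp substitute for Theorem 1. Our theorems are lettered to keep them distinct from these two.

Norm comparisons like Theorem 2 go back to Liu *et al.* (1994) and Liu (1994), and the view of Gibbs steps as projections is found in Amit (1991) and Diaconis *et al.* (2010). The closest recent work is Mak and Hobert (2026), who show that every cycle of Gibbs steps inherits a spectral gap from the one-component-at-a-time sampler. The argument of their Lemma 4.2 also yields Theorem 2 at once. Our proof of that theorem avoids the kernel integrals of the original, but we do not claim that it is shorter than theirs.

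It is known that blocking can increase the spectral radius (Liu *et al.*, 1994; Roberts and Sahu, 1997). Holroyd (2011) shows that an extra update can delay mixing, a phenomenon that our examples share. These facts do not by themselves contradict Theorem 1, which concerns only an upper bound and is restated by van Dyk and Jiao (2015). To our knowledge, its refutation and the sharp substitute are new.

## 2 Motivating Examples

Let $L_0^2(\pi)$ be the Hilbert space of real functions with mean zero and finite variance, with $\langle g,h\rangle=\mathrm E_\pi(gh)$. Let $Q_ph$ be the conditional expectation of $h$ given the components on which Step $p$ conditions. The forward operator of the sampler is $F=Q_1\cdots Q_P$, and

$$\rho_p=\|Q_{p+1}\cdots Q_PQ_1\cdots Q_p\|.$$

Each lagged operator has the form $CA$, where $F=AC$. If $Fh=\lambda h\ne0$, then $Ch\neq0$ and $CA(Ch)=\lambda Ch$. Hence

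$$b\ge|\lambda|\quad\text{for every eigenvalue }\lambda\text{ of }F.\tag{1}$$

To refute Theorem 1, it therefore suffices to find an eigenvalue of $\tilde F$ that exceeds $\rho_0$.

Our first target is the distribution on $\{-1,1\}^4$ given by

$$\pi(w,x,y,z)=\frac{4+wx+(w+x)y+(w-x)z}{64}.$$

It is strictly positive, because one of $w+x$ and $w-x$ always vanishes. Summing out the unused variables gives

$$\mathrm E(X|Y,Z)=\frac{Y-Z}4,\qquad \mathrm E(Y|W)=\mathrm E(Z|W)=\frac W4,$$

$$\mathrm E(X|Y)=\frac Y4,\qquad \mathrm E(W|X)=\frac X4 .$$

Take the following parent sampler.

**Step 1:** Draw $(X,Y,Z)$ from $\pi(X,Y,Z|W)$.  (Sampler 2.1)

**Step 2:** Draw $(W,X)$ from $\pi(W,X|Y,Z)$.

**Step 3:** Draw $(W,Y,Z)$ from $\pi(W,Y,Z|X)$.

For any $h\in L_0^2(\pi)$, $Q_3h$ is a mean-zero function of the uniform sign $X$, and so is a multiple of $X$. Since $Q_1Q_2X=Q_1(Y-Z)/4=0$, we have $F=0$. Thus $b=0$, and Sampler 2.1 delivers independent draws from $\pi$.

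Now enlarge Step 2 so that it draws $(W,X,Z)$ given $Y$. Then

$$\tilde FW=Q_1\tilde Q_2Q_3W=\tfrac14Q_1\tilde Q_2X=\tfrac1{16}Q_1Y=\tfrac1{64}W.$$

By (1), $\tilde b\ge1/64>0=b$, contrary to Theorem 1. Step 3 overwrites the new draw of $Z$ without using it, so that draw can be trimmed (omitted) without changing the kernel. The result is a valid PCG sampler that is slower than its parent. Repeating Step 3 gives a counterexample for every $P\ge3$.

Sampler 2.1 draws components more than once per iteration, as Sections 3 and 4 of van Dyk and Park (2008) allow. Our second example shows that restricting to ordinary parents does not save the theorem. Let $W,Y,Z\sim\mathrm N(0,1)$ and $\varepsilon\sim\mathrm N(0,1/5)$ be independent, put $X=W+Z+\varepsilon$, and let $\pi$ be the law of $(W,X,Y,Z)$. The ordinary Gibbs sampler is as follows.

**Step 1:** Draw $W$ from $\mathrm N\big(\tfrac56(X-Z),\tfrac16\big)$.  (Sampler 2.2)

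**Step 2:** Draw $X$ from $\mathrm N\big(W+Z,\tfrac15\big)$.

**Step 3:** Draw $Y$ from $\mathrm N(0,1)$.

**Step 4:** Draw $Z$ from $\mathrm N\big(\tfrac56(X-W),\tfrac16\big)$.

We use a classical fact: *the maximal correlation between two jointly Gaussian vectors equals the supremum of the correlations between linear functions of them* (Kolmogorov and Rozanov, 1960). Consecutive states of the stationary chain are jointly Gaussian, and $F$ preserves linear functions. Hence $\rho_0$ is the norm of $F$ on linear functions.

These functions have the orthogonal basis $W$, $X-W$, $Y$, $Z-\frac56(X-W)$. The operator $F$ sends the last two to zero, while

$$FW=\tfrac56(X-Z),\qquad F(X-W)=Z .$$

The two images are orthogonal, and each has $5/6$ of the variance of its preimage. Therefore $\rho_0=\sqrt{5/6}$.

Now enlarge Step 3 so that it draws $(W,Y)$ given $(X,Z)$. Substituting the conditional means gives

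$$\begin{aligned}
Q_4(5X+4Z)&=\tfrac53(5X-2W),&\qquad \tilde Q_3(5X-2W)&=\tfrac53(2X+Z),\\
Q_2(2X+Z)&=2W+3Z,&\qquad Q_1(2W+3Z)&=\tfrac13(5X+4Z).
\end{aligned}$$

Thus $5X+4Z$ is an eigenfunction of $\tilde F$ with eigenvalue $25/27$, and (1) gives

$$\tilde b\ \ge\ \frac{25}{27}\ >\ 0.92\ >\ \sqrt{\frac56}\ \ge\ b .$$

In both examples the new spectral radius itself exceeds the old bound.

## 3 Basic Tools

Our comparisons rest on three elementary observations.

**3.1 Projection.** Let $H_p\subseteq L_0^2(\pi)$ consist of the functions of the components on which Step $p$ conditions. As a conditional expectation, $Q_p$ is the orthogonal projection onto $H_p$. It is therefore self-adjoint and maps the unit ball of $L_0^2(\pi)$ onto that of $H_p$. Enlarging Step $p$ shrinks this subspace: $\tilde H_p\subseteq H_p$.

**3.2 Persistence.** Run one iteration of the parent sampler from $S_0\sim\pi$, and let $S_p$ be the state after Step $p$. Each $S_p$ has law $\pi$, and the Markov property gives

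$$\mathrm E\{g(S_i)h(S_j)\}=\langle g,\,Q_{i+1}\cdots Q_jh\rangle,\qquad 0\le i\le j\le P,\tag{2}$$

where an empty product is the identity. A step does not move the components on which it conditions, so

$$u(S_{p-1})=u(S_p)\quad\text{almost surely, for all }u\in H_p.\tag{3}$$

**3.3 Angles.** For an integer $n\ge1$ and $t\in[0,1]$, define

$$\phi_n(t)=\cos^n\!\Big(\frac{\arccos t}{n}\Big).$$

This function increases in $t$ and is less than one for $t<1$. Its first two cases are $\phi_1(t)=t$ and $\phi_2(t)=(1+t)/2$.

Let $U_0,\dots,U_{m+1}$ be random variables with mean zero and variance one. Suppose that $c_k=\mathrm E(U_kU_{k+1})>0$ for $0\le k\le m$, and that $\mathrm E(U_0U_{m+1})\le t$. Then

$$c_0c_1\cdots c_m\le\phi_n(t)\quad\text{for every }n>m.\tag{4}$$

Indeed, the angles $\arccos c_k$ lie in $[0,\pi/2)$. By the triangle inequality on the unit sphere of $L^2$, they sum to at least $\arccos t$. Append zeros to obtain $n$ angles, and call their mean $\bar\theta$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we get $c_0\cdots c_m\le\cos^n\bar\theta\le\phi_n(t)$.

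## 4 Marginalization Theory

Call a step of an iteration *interior* if it is neither the first nor the last. The following result takes the place of Theorem 1.

**Theorem A** *Suppose that $s$ steps of a $P$-step Gibbs sampler are enlarged.*

*(a) If some lagged sampler with $\rho_p=b$ has no enlarged interior step, then $\tilde b\le b$. This is always so when $P=2$.*

*(b) In every case, $\tilde b\le\min\{\phi_{s+1}(b),\,\phi_{P-1}(b)\}$.*

*(c) Fix $s\ge1$ and $t\in[0,1)$. The supremum of $\tilde b$ over all targets, all parent samplers of any length with $b\le t$, and all enlargements of $s$ steps equals $\phi_{s+1}(t)$.*

We deduce this from two statements about a fixed order of the steps. The first contains Theorem 2 of van Dyk and Park (2008).

**Theorem B** *If no interior step is enlarged, then $\tilde\rho_0\le\rho_0$.*

**Proof:** Put $M=Q_2\cdots Q_{P-1}$. Since $\langle g,Fh\rangle=\langle Q_1g,MQ_Ph\rangle$, Section 3.1 gives

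$$\rho_0=\sup\{\langle g,Mh\rangle:\ g\in H_1,\ h\in H_P,\ \|g\|\le1,\ \|h\|\le1\}.$$

Enlarging Steps 1 and $P$ leaves $M$ unchanged and shrinks the set over which the supremum is taken. ■

For Step 1 alone, one can also write $\|\tilde F\|=\|\tilde Q_1F\|\le\|F\|$, which is the argument of Mak and Hobert (2026, Lemma 4.2). Neither argument applies to an interior step, because enlarging it changes $M$. There we follow the angles between successive projections, a device also used by Gao (2015) for sequential quantum measurements.

**Theorem C** *If fewer than $n$ interior steps are enlarged, then $\tilde\rho_0\le\phi_n(\rho_0)$.*

**Proof:** Enlarge the interior steps first. By Theorem B, enlarging the end steps afterwards cannot increase the norm, so we may assume that they are unchanged.

Let $p_1<\dots<p_m$ be the enlarged steps, where $m<n$. Set $p_0=0$, $p_{m+1}=P+1$, and $\tilde Q_0=I$. Write $A_k=Q_{p_k+1}\cdots Q_{p_{k+1}-1}$ for the unchanged steps between $p_k$ and $p_{k+1}$, so that

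$$\tilde F=(\tilde Q_{p_0}A_0)(\tilde Q_{p_1}A_1)\cdots(\tilde Q_{p_m}A_m).$$

If $\tilde F=0$ there is nothing to prove. Otherwise, take any unit vector $u_{m+1}$ with $\tilde Fu_{m+1}\ne0$. For $k=m,\dots,0$, define a unit vector $u_k$ and a number $c_k>0$ by

$$c_ku_k=\tilde Q_{p_k}A_ku_{k+1}.$$

Then $\|\tilde Fu_{m+1}\|=c_0\cdots c_m$. Also $c_k=\langle u_k,A_ku_{k+1}\rangle$, because $\tilde Q_{p_k}$ is self-adjoint and fixes $u_k$.

Now evaluate these functions along the *parent* chain. For $1\le k\le m$ we have $u_k\in\tilde H_{p_k}\subseteq H_{p_k}$, so (3) lets us define

$$U_0=u_0(S_0),\qquad U_k=u_k(S_{p_k-1})=u_k(S_{p_k}),\qquad U_{m+1}=u_{m+1}(S_P).$$

By (2), $\mathrm E(U_kU_{k+1})=c_k$ for $0\le k\le m$, and $\mathrm E(U_0U_{m+1})=\langle u_0,Fu_{m+1}\rangle\le\rho_0$. Hence (4) gives $\|\tilde Fu_{m+1}\|\le\phi_n(\rho_0)$. ■

**Proof of Theorem A:** For (a), apply Theorem B to the given lagged sampler. For (b), apply Theorem C to any lagged sampler with $\rho_p=b$, noting that it has at most $\min(s,P-2)$ enlarged interior steps.

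In (c), the upper bound follows from (b). For the lower bound we use the device, familiar from the quantum Zeno effect, of turning a vector with little loss by many small projections.

Put $n=s+1$ and $\theta=\arccos t$. Choose an integer $N\ge2$ and $\gamma\in(0,1)$, and let $P=n+N$. Let the angles $\alpha_p$ rise from $\alpha_1=0$ to $\alpha_{n+1}=\theta$ in $n$ equal increments, and then fall to $\alpha_{P+1}=0$ in $N$ equal decrements. With independent standard normal variables $\xi,\xi',\eta_1,\dots,\eta_P$, take as target the law of

$$X_p=\sqrt\gamma\,(\xi\cos\alpha_p+\xi'\sin\alpha_p)+\sqrt{1-\gamma}\,\eta_p,\qquad p=1,\dots,P.$$

This is a nonsingular Gaussian distribution with unit variances and correlations $\gamma\cos(\alpha_p-\alpha_q)$ for $p\ne q$.

Let Step $p$ of the parent condition on $(X_1,X_p)$ if $2\le p\le n$, and on $X_p$ alone otherwise. Each step draws all the remaining components. For $p\le n$ we have $H_1\subseteq H_p$, so $Q_1Q_2\cdots Q_n=Q_1$. Thus $\rho_0\le\|Q_1Q_{n+1}\|$, which is the maximal correlation between $X_1$ and $X_{n+1}$. By the Gaussian fact in Section 2, this equals $\gamma t$. Hence $b\le t$.

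Enlarge the $s$ steps $2,\dots,n$ so that they also draw $X_1$. Every Step $p$ now conditions on $X_p$ alone. Writing $X_{P+1}=X_1$, we have

$$\tilde Q_pX_{p+1}=\gamma\cos(\alpha_{p+1}-\alpha_p)\,X_p,\qquad p=1,\dots,P.$$

So $X_1$ is an eigenfunction of $\tilde F$, and (1) gives

$$\tilde b\ge\gamma^P\,\phi_n(t)\cos^N(\theta/N).$$

Letting $\gamma\to1$ and then $N\to\infty$, the right side tends to $\phi_{s+1}(t)$. ■

## 5 Concluding Remarks

The inequality $\tilde b\le b$ holds for all two-step samplers and has counterexamples for every larger number of steps. Marginalization in the first or last step never increases the maximal autocorrelation of that ordering. In an interior step it can destroy a cancellation on which the parent relied, although the harm is limited. One enlarged step can raise $b$ at most to $(1+b)/2$, and $b<1$ always implies $\tilde b<1$. We have not determined the best bound for a fixed $P\ge3$, or for ordinary parents alone. None of this affects the construction of van Dyk and Park (2008) as a way of preserving the stationary distribution, but a gain in speed must be established for the sampler at hand.
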